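\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\E}{\textsf{E}}
\newcommand{\var}{\textsf{Var}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\title{Computational limits of graph-based two-sample tests\\ for data with repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph-based two-sample tests are commonly run on a $k$-MST, the union of $k$ successive minimum spanning trees. With repeated observations this graph is not unique, and a natural remedy is to average over all optimal graphs or to take their union. Assuming $\mathrm{P}\ne\mathrm{NP}$, we determine the fixed $k$ for which the resulting tests can be carried out in worst-case polynomial time. Averaging the edge counts is possible if and only if $k=1$. Taking the union is possible if and only if $k\le2$ when repeated observations are the only source of ties, and if and only if $k=1$ in general. In the remaining cases, even for points in $\mathbb{R}^3$ with bounded multiplicities, it is NP-hard to tell a standardized edge count near $0$ from one above $N^{1/2-\epsilon}$, where $N$ is the sample size. We also show that the generalized edge-count statistic itself can be averaged exactly, in polynomial time, over the family of graphs used by Zhang and Chen. Averaging it exactly over all minimum spanning trees is NP-hard when distances may tie.
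\end{abstract}

\section{Introduction}

Two samples of high-dimensional or non-Euclidean objects can be compared by joining similar observations in a graph and counting the edges within and between the samples. \citet{FR} did this with the minimum spanning tree (MST). The generalized, weighted and max-type edge-count tests refine their proposal \citep{CF,CCS,CC}. To gain power, these tests are usually applied to the $k$-MST, which is built by extracting $k$ edge-disjoint minimum spanning trees one after another.

When there are ties, many graphs are equally optimal. \citet{Cr} used the union of all MSTs, and \citet{CZ} studied both this union and the average of the edge count over all MSTs. \citet{ZC} extended the two summaries to the generalized, weighted and max-type tests. The summaries have since been used for change-point detection \citep{SC} and compared empirically on categorical data \citep{SRB}.

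The motivating example of \citet{ZC} is a set of phone-call networks on which four equally optimal 9-MSTs give weighted edge-count $p$-values ranging from $0.004$ to $0.871$. Their tests, however, do not summarize the 9-MSTs. They summarize a family $\G_{C_0}$ generated by a graph $C_0$ on the distinct values. They also standardize averaged counts, having found no tractable expression for the average of the generalized statistic itself. We ask whether these two substitutions can be avoided.

A small example shows what changes when $k>1$. Place observations at $-2,0,0,3$ on a line, and all others far away. The first tree joins each of $-2$ and $3$ to a copy of $0$, and the second tree joins each of them to the other copy. The second tree then contains the edge $(-2,3)$ if and only if its two earlier edges end at different copies. Thus a choice between identical observations determines which \emph{distinct values} are joined later. We show that such choices can encode NP-hard problems.

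Call the data \emph{generic} if the distances between distinct values are all different, so that repeated observations are the only source of ties. Our results are the following; see also Table~\ref{tab}.
\begin{enumerate}[(1)]
\item For every fixed $k\ge2$, the tests based on averaging over all $k$-MSTs are NP-hard to carry out, already for generic data in $\mathbb{R}^3$ with multiplicities bounded in terms of $k$. This is so even if the analytic $p$-value is promised to be either at least $1/2-o(1)$ or at most $\exp(-N^{0.99})$.
\item The same holds for the union of all $k$-MSTs when $k\ge3$, for generic data in which no value occurs more than twice. For $k=2$ the union can be computed in polynomial time on generic data, but the tests are hard when distances may tie.
\item The average of the generalized statistic over $\G_{C_0}$ can be computed exactly in polynomial time for every $C_0$. Computing its exact average over all MSTs is NP-hard when distances may tie.
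\end{enumerate}

\begin{table}[htbp]
\centering
\caption{Worst-case complexity of the edge-count tests that summarize all $k$-MSTs. The column $k=1$ is classical.}\label{tab}
\medskip
\begin{tabular}{|l|ccc|}\hline
 & $k=1$ & $k=2$ & $k\ge3$\\ \hline
Averaging, generic or arbitrary data & polynomial & NP-hard & NP-hard\\
Union, generic data & polynomial & polynomial & NP-hard\\
Union, arbitrary data & polynomial & NP-hard & NP-hard\\ \hline
\end{tabular}
\end{table}

The closest earlier hardness result that we know is due to van den Heuvel and is reported by \citet{BK}: deciding whether a graph has an edge cut containing no cycle is NP-complete. Hardness of the exact union of 2-MSTs, for an abstract distance with many ties, is essentially a restatement of that result. Questions about all possible tie-breakings are also hard for some voting rules \citep{BF}. These results concern ties between different objects. In our generic instances only copies of the same observation are interchangeable, and the hardness extends to the conclusion of the test. We know of no earlier lower bound of this kind. Our proof for averaging uses the multiterminal cut problem of \citet{DJ}, together with the familiar device of making optimal configurations dominate a count \citep{JVV}.

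Section~\ref{sec:not} fixes notation. Section~\ref{sec:easy} gives the algorithms and Section~\ref{sec:hard} the lower bounds. Two technical lemmas are proved in the appendices.

\section{Notation and preliminary setup}\label{sec:not}

\subsection{Basic notation}
The samples have sizes $n_1$ and $n_2$, with $N=n_1+n_2$. There are $K$ distinct values, at positive distances $d(u,v)$ from one another. The observations with value $u$ form a set $V_u$ of size $m_u$. Numerical inputs are rational and written in binary. A problem is called NP-hard if a polynomial-time algorithm for it would imply $\mathrm{P}=\mathrm{NP}$.

\subsection{Similarity graphs on observations}
Let $C_0$ be a graph on the values. A member of $\G_{C_0}$ consists of a spanning tree on each $V_u$ and one edge between $V_u$ and $V_v$ for each $uv\in C_0$. If $C_0$ is the unique MST on the values, then $\G_{C_0}$ is the set of all MSTs on the observations \citep{CZ}.

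A $k$-MST is a graph $T_1\cup\dots\cup T_k$, where $T_j$ is a minimum spanning tree of the complete graph with $T_1,\dots,T_{j-1}$ removed. If the remaining graph is disconnected we take a minimum spanning forest; this never happens in our hard instances. Let $\G_k$ be the set of all $k$-MSTs. The same definitions apply to a multigraph with edge lengths.

As in \citet{JS}, we grow the $k$ forests together. A \emph{run} examines the edges in some order of nondecreasing length. It puts each edge into the first of $T_1,\dots,T_k$ in which its ends are not yet connected, and discards the edge if there is no such forest.

\begin{lemma}\label{lem:run}
The outcomes of runs are exactly the sequences $(T_1,\dots,T_k)$ that define $k$-MSTs.
\end{lemma}
\begin{proof}
In a run, $T_j$ is the output of Kruskal's algorithm on the edges outside the earlier forests. Conversely, given a sequence, break ties by listing the edges of $T_1$ first, then those of $T_2$, and so on. Kruskal's algorithm returns a given minimum spanning forest when ties are broken in its favor, so the claim follows by induction on $j$.
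\end{proof}

During a run, each component of $T_{j+1}$ lies in a component of $T_j$. The \emph{level} of two vertices is the number of forests that currently connect them. An edge whose ends have level $j<k$ enters $T_{j+1}$. A data set or multigraph is \emph{full} if every run ends with $k$ spanning trees.

\subsection{Basic quantities}
For observations $i\ne j$, let $W_{ij,(a)}$ be the fraction of the graphs in $\G_k$ that contain $ij$, and let $W_{ij,(u)}=1\{W_{ij,(a)}>0\}$. These are the averaging and union weights. For any weights $W$, let $R_1$, $R_2$ and $R_0$ be the total weight within sample 1, within sample 2, and between the samples. Put
\[
R_w=\frac{n_2-1}{N-2}R_1+\frac{n_1-1}{N-2}R_2,\qquad R_d=R_1-R_2,\qquad
w=\sum_{i<j}W_{ij},\qquad D_i=\sum_{j\ne i}W_{ij}.
\]
Under the permutation null distribution,
\begin{equation}\label{eq:mom}
\begin{aligned}
\E R_w&=w\frac{(n_1-1)(n_2-1)}{(N-1)(N-2)},\qquad \E R_d=w\frac{n_1-n_2}{N},\\
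\var R_w&=\frac{n_1(n_1-1)n_2(n_2-1)}{N(N-1)(N-2)(N-3)}
\Big\{\sum_{i<j}W_{ij}^2-\frac{\sum_iD_i^2}{N-2}+\frac{2w^2}{(N-1)(N-2)}\Big\},\\
\var R_d&=\frac{n_1n_2}{N(N-1)}\Big\{\sum_iD_i^2-\frac{4w^2}{N}\Big\}.
\end{aligned}
\end{equation}
These follow as for unweighted graphs \citep{ZC}, by separating identical, adjacent and disjoint pairs of edges. Let $Z_0,Z_w,Z_d$ be the standardized counts, with $0/0=0$. The original, weighted, generalized and max-type tests use $Z_0$, $Z_w$, $S=Z_w^2+Z_d^2$ and $M(\kappa)=\max(\kappa Z_w,|Z_d|)$, respectively. If $n_1=n_2$, then $Z_0=-Z_w$. We write $S_G$ for $S$ when $W$ is the indicator of a single graph $G$.

\section{Extended tests that can be computed}\label{sec:easy}

For $k=1$ both weight matrices can be computed in polynomial time \citep[see][]{Ep}. Indeed, for each length, contract all strictly shorter edges and keep the edges of that length. An MST is a free choice of a maximal forest in each of these multigraphs, and the matrix-tree theorem gives the inclusion probabilities. We go beyond this in two directions.

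\subsection{Direct averaging of the generalized statistic}
For a family $\G$ of graphs, let $\bar S(\G)=|\G|^{-1}\sum_{G\in\G}S_G$.

\begin{theorem}\label{th:direct}
\begin{enumerate}[(i)]
\item Given the data and any $C_0$, $\bar S(\G_{C_0})$ can be computed exactly in polynomial time. In particular, so can $\bar S(\G_1)$ for generic data.
\item When distances may tie, computing $\bar S(\G_1)$ exactly is NP-hard, even for distinct points of $\mathbb{Z}^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) All members of $\G_{C_0}$ have the same number of edges. Let $Q=\sum_iD_i^2$ be the sum of the squared degrees of $G$. By \eqref{eq:mom}, on the event $Q=q$ the statistic $S_G$ is a known quadratic polynomial in the edge indicators. It therefore suffices to count the graphs with $Q=q$ that contain a given set $F$ of at most two edges.

To specify $G$, each value $u$ independently chooses a tree on $V_u$ and an endpoint in $V_u$ for each incident edge of $C_0$. The condition $F\subseteq G$, if it can hold, prescribes some endpoints and a forest $F_u$ on each $V_u$. Let $B_1,\dots,B_c$ be the components of $F_u$, singletons included, and let $\Sigma=\sum_{i\in V_u}x_i$. By the weighted Cayley formula, the sum of $\prod_ix_i^{\deg i}$ over the trees on $V_u$ containing $F_u$ is
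\[
\Sigma^{c-2}\prod_{ij\in F_u}x_ix_j\ \prod_{b=1}^c\sum_{i\in B_b}x_i .
\]
A free endpoint contributes a further factor $\Sigma$, and a prescribed endpoint $i$ a factor $x_i$. Since $|F_u|\le2$, the result is a sum of at most four terms of the form $\Sigma^r\prod_ix_i^{a_i}$ with $0\le r\le 2N$. For such a term, the generating polynomial in $z$ of $\sum_{i\in V_u}D_i^2$ is the coefficient of $t^r$ in
\[
r!\prod_{i\in V_u}\sum_{j=0}^r\frac{t^jz^{(a_i+j)^2}}{j!}.
\]
Adding the terms and multiplying over $u$ gives the required counts. All degrees and bit lengths are polynomial in $N$.

(ii) It is NP-complete to decide whether a finite connected induced subgraph $H$ of the grid $\mathbb{Z}^2$ has a Hamiltonian path between two given vertices $s,t$ \citep{IPS}. Take as data the points of $H\times\{0\}$, the points $(s,1),\dots,(s,h)$ with $h\ge1$, the points $(t,-1)$ and $o=(t,-2)$, and the three points $o\pm e_1$, $o-e_3$. The last three points form sample 1.

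The MSTs are the spanning trees of the unit-distance graph, and correspond to the spanning trees of $H$. Let $\Delta=\sum_i(D_i-2)^2$. The points outside $H$ contribute $8$, so $8\le\Delta\le8+9|V(H)|$, with $\Delta=8$ exactly for Hamiltonian $s$--$t$ paths. The fraction $\pi_j$ of MSTs with $\Delta=j$ does not depend on $h$.

Every MST has $R_1=0$ and $R_2=N-4$. Hence $R_w=\E R_w$ and $R_d-\E R_d=-3(N-2)/N$. Also $\sum_iD_i^2-4w^2/N=\Delta-4/N$. Therefore
\[
\bar S(\G_1)=\frac{3(N-1)(N-2)^2}{N(N-3)}\sum_j\frac{\pi_j}{j-4/N}.
\]
Evaluating this for $9|V(H)|+1$ values of $h$ gives a linear system with an invertible Cauchy matrix. Solving it tells us whether $\pi_8>0$.
\end{proof}

\subsection{The union of all 2-MSTs}

\begin{theorem}\label{th:two}
For generic data and $k=2$, the union weights can be computed in polynomial time.
\end{theorem}

\begin{proof}
Let $C_0$ be the MST on the values, and let $x\in V_a$, $y\in V_b$. If $a=b$ or $ab\in C_0$, then $xy$ lies in some first tree. Otherwise $xy$ is in the union if and only if, for some $T_1\in\G_{C_0}$, the strictly shorter edges outside $T_1$ do not connect $x$ to $y$. Equivalently, the observations can be colored red and blue, with $x$ red and $y$ blue, so that one member of $\G_{C_0}$ contains all bichromatic edges shorter than $d(a,b)$.

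Let $r_u$ be the number of red observations in $V_u$. The bichromatic edges inside $V_u$ must form a forest, which means
\begin{equation}\label{eq:i1}
r_u\ge2\ \Rightarrow\ r_u\ge m_u-1 .
\end{equation}
Now let $u\ne v$ with $d(u,v)<d(a,b)$. Between $V_u$ and $V_v$ we may have one bichromatic edge if $uv\in C_0$, and none otherwise. If $m_u,m_v\ge2$, there cannot be exactly one, because a four-cycle has an even number of bichromatic edges. So when $uv\notin C_0$ or $m_u,m_v\ge2$, the requirement is
\begin{equation}\label{eq:i2}
r_u\ge1\ \Rightarrow\ r_v\ge m_v,\qquad r_v\ge1\ \Rightarrow\ r_u\ge m_u .
\end{equation}
When $uv\in C_0$ and, say, $m_v=1$, it is
\begin{equation}\label{eq:i3}
r_u\ge2\ \Rightarrow\ r_v\ge1,\qquad r_v\ge1\ \Rightarrow\ r_u\ge m_u-1 .
\end{equation}
These conditions are also sufficient, since the choices that define a member of $\G_{C_0}$ are independent.

Start from $r_a=1$ and $r_u=0$ for $u\ne a$. While one of \eqref{eq:i1}--\eqref{eq:i3} fails, raise the variable in its conclusion to the required value. After at most $N$ increases we reach the coordinatewise least solution with $r_a\ge1$. The edge $xy$ is in the union if and only if $r_b<m_b$ in this solution.
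\end{proof}

\section{Extended tests that are hard to compute}\label{sec:hard}

We consider three settings, where $m(k)$ is a sufficiently large constant depending only on $k$.
\begin{enumerate}[(A)]
\item Averaging weights, $k\ge2$, and generic data with all $m_u\le m(k)$.
\item Union weights, $k\ge3$, and generic data with all $m_u\le2$.
\item Union weights, $k\ge2$, and data with all $m_u=1$ whose distances may tie.
\end{enumerate}

\begin{theorem}\label{th:main}
Fix $k$, one of the settings (A)--(C), and $\epsilon\in(0,1/2)$. Consider data from this setting in $\mathbb{Z}^3$ with the Euclidean distance, such that $n_1=n_2$, both variances in \eqref{eq:mom} are positive, and $Z_d=0$. It is NP-hard to distinguish between
\[
\text{\rm(I)}\quad|Z_w|\le N^{-1/2+\epsilon}\qquad\text{and}\qquad\text{\rm(II)}\quad Z_w\ge N^{1/2-\epsilon}.
\]
\end{theorem}

The analytic $p$-values treat $(Z_w,Z_d)$ as standard bivariate normal. For all four tests, with $\kappa$ fixed, they are at least $1/2-o(1)$ under (I), and at most $\exp(-cN^{1-2\epsilon})$ under (II), for some $c>0$ and all large $N$. Theorem~\ref{th:main} and Section~\ref{sec:easy} together give Table~\ref{tab}.

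\begin{remark}\rm
The theorem also holds for networks, with the number of differing edges as the distance. The set $\G_k$ depends only on the ranks $\rho_{uv}\in\{1,\dots,K^2\}$ of the distances, equal distances having equal ranks. For each $u\ne v$, create $K^2-\rho_{uv}$ edges present in networks $u$ and $v$ only. Pad each network with edges of its own to a total of $K^3$. The new distances $2K^3-2K^2+2\rho_{uv}$ are in the same order as the old ones.
\end{remark}

\subsection{Diagrams}
We describe the hard instances by multigraphs. A \emph{diagram} has two kinds of nodes. A \emph{hub} is a single vertex. A \emph{twin} is a set of two vertices joined by an edge of length zero. A \emph{link} of multiplicity $\mu$ between a hub $A$ and another node $B$ consists of $\mu$ parallel edges from $A$ to each vertex of $B$, all of the same positive length. We require each twin to have at most $k+1$ links, going to at most three hubs.

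\begin{lemma}\label{lem:real}
From a full diagram with bounded multiplicities one can construct, in polynomial time, a full data set in $\mathbb{Q}^3$ with the following properties. Each edge of a link corresponds to a pair of observations with the same averaging and union weights. The only repeated values are one of multiplicity $2$ for each twin and one of multiplicity $\mu$ for each link of multiplicity $\mu>1$. If the links have different lengths, the data are generic.
\end{lemma}

\begin{lemma}\label{lem:amp}
Suppose that a polynomial-time algorithm solves the problem in Theorem~\ref{th:main} in one of the settings, with any fixed $m(k)$ in setting (A). Then, for each fixed $\delta>0$, all the weights of a full data set in $\mathbb{Q}^3$ from that setting can be computed within $\delta$ in polynomial time.
\end{lemma}

The proofs are in Appendices~\ref{app:real} and \ref{app:amp}. It remains to show that the weights of suitable full diagrams are NP-hard to approximate within a constant.

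Unless stated otherwise, links have multiplicity one and are listed in order of strictly increasing length. We write $(AB)^j$ for $j$ successive links between $A$ and $B$. To \emph{weld} two hubs $A,B$ is to add $(AB)^k$. This merges their components in every forest and changes no other component.

\begin{lemma}\label{lem:prime}
Let a twin $U$ and a hub $A$ have no earlier links, and let $1\le j\le k-1$. After $(UA)^j$, one vertex $u'$ of $U$ has level $j+1$ with $A$, and the other vertex $u''$ has level $j$ with $A$.
\end{lemma}
\begin{proof}
The edge inside $U$ is in $T_1$, so the two edges of the first link enter $T_1$ and $T_2$. If the levels are $j+1<k$ and $j$, the edges of the next link enter $T_{j+2}$ and $T_{j+1}$ respectively, in whichever order they are examined.
\end{proof}

\subsection{Statistics based on averaging}
Let $k\ge2$. A \emph{switch} consists of two new hubs $A,B$, a new twin $U$, and the links
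\[
(UA)^{k-1},\quad (AB)^{k-2},\quad UB .
\]
By Lemma~\ref{lem:prime}, before the last link $u'$, $u''$ and $B$ have levels $k$, $k-1$ and $k-2$ with $A$. The first edge of $UB$ enters $T_{k-1}$, which then connects all four vertices, and the second enters $T_k$. If the second is $u'B$, the components of $T_k$ are $\{A,B,u'\}$ and $\{u''\}$, and we call the switch \emph{closed}. Otherwise they are $\{A,u'\}$ and $\{B,u''\}$, and it is \emph{open}. Both outcomes are possible.

Let $H$ be a connected simple cubic graph with $h$ vertices and independence number $\alpha(H)$. Define a connected multigraph $J$ as follows. Its vertices are the vertices and the edges of $H$, together with two \emph{terminals} $p_v,q_v$ for each $v\in V(H)$. Whenever $v$ is an end of $e$, join $e$ to $v$ once and to $p_v$ twice. Also join each $v$ to $q_v$ twice. For $F\subseteq E(J)$, let $\nu(F)$ be the number of components of $(V(J),F)$ that contain a terminal.

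\begin{lemma}\label{lem:opt}
The maximum of $|F|+6\{\nu(F)-1\}$ is $f^*=17h-6+\alpha(H)$.
\end{lemma}
\begin{proof}
Terminals have degree at most six. If two lie in one component, deleting the edges of $F$ at one of them increases $\nu$ and does not decrease the objective. So we may assume $\nu(F)=2h$. The problem is then to assign every vertex to a terminal, each terminal to itself, and to maximize the number of edges whose ends have the same assignment.

If $e=vv'$ is assigned to neither $p_v$ nor $p_{v'}$, reassigning it to $p_v$ gains two edges and loses at most two. So we may assume that each $e=vv'$ is assigned to $p_v$ or $p_{v'}$. The edges at the terminals $p_v$ then contribute $2|E(H)|=3h$.

The five edges at a vertex $v\in V(H)$ contribute $2$ if $v$ is assigned to $q_v$. They contribute at most $3$, and can contribute $3$ exactly when the three edges of $H$ at $v$ have a common assignment, which must be $p_v$. The vertices with this property are independent in $H$, and all vertices of any given independent set can be made to have it. The largest $|F|$ is therefore $5h+\alpha(H)$. Adding $6(2h-1)$ gives the result.
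\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} in setting (A)]
The independence number of cubic graphs is NP-hard to approximate within some constant factor greater than one \citep{ChCh}. Since $\alpha(H)\ge h/4$, there is $\gamma>0$ such that estimating it within $3\gamma h$ is NP-hard. Components can be treated separately, and small ones exactly, so we may take $H$ connected and $h$ large.

Let $\mu\ge2$ be an integer to be chosen. Take a hub for each vertex of $J$, and add links in the following order.
\begin{enumerate}[1.]
\item Add a switch for each edge of $J$.
\item Weld the hubs $A,B$ of each switch to the two ends of its edge.
\item List the $2h$ terminals, and join consecutive ones by links of multiplicity $\mu^6$.
\item Weld all hubs together along a path.
\item For each switch, add a link $UA$ of multiplicity $\mu$.
\end{enumerate}
The set $F\subseteq E(J)$ of closed switches is arbitrary. Since $J$ is connected, $T_1,\dots,T_{k-1}$ are spanning trees after step 2, and $T_k$ connects two vertices of $J$ exactly when $F$ does. So $\nu(F)-1$ of the links in step 3 supply one edge each, and the others supply none. After step 4, the only vertices outside the main component of $T_k$ are the vertices $u''$ of the closed switches. In step 5 each of them receives one edge. The diagram is therefore full.

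For $G\in\G_k$, let $f(G)$ be the number of its edges from step 5 plus six times the number from step 3. Then
\[
f(G)=|F|+6\{\nu(F)-1\}
\]
for any run that produces $G$. Each edge of $G$ from these two steps can be replaced by any parallel edge of its link, giving $\mu^{f(G)}$ different members of $\G_k$. In particular, $|\G_k|\ge\mu^{f^*}$.

Up to these replacements, $G$ is determined by a subset of $O(kh)$ edges. Thus at most $\Lambda^h\mu^t$ graphs have $f(G)=t$, where $\Lambda$ depends only on $k$. Choose $\mu$ with $\mu^\gamma\ge2\Lambda$, and put $m(k)=\mu^6$. The fraction of $\G_k$ with $f(G)\le f^*-\gamma h$ is at most
\[
2\Lambda^h\mu^{-\gamma h}\le2^{1-h}.
\]
As $0\le f\le f^*\le18h$, the mean $\bar f$ of $f$ over $\G_k$ satisfies
\[
f^*-\gamma h-o(1)\le\bar f\le f^* .
\]
Now $\bar f$ is a linear combination of averaging weights, with nonnegative coefficients summing to $O(\mu^6h)$. If the problem in the theorem could be solved in polynomial time, Lemmas~\ref{lem:real} and \ref{lem:amp}, with a small constant $\delta$, would give $\bar f$ within $\gamma h$. Lemma~\ref{lem:opt} would then give $\alpha(H)$ within $3\gamma h$.
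\end{proof}

\subsection{Statistics based on taking the union}
A \emph{selector} is a diagram with three hubs $C,A,B$ in which every run leaves $T_k$ with two components, one of which is $\{A\}$ or $\{B\}$, and in which both outcomes are possible. It thus connects $C$ in $T_k$ to exactly one of $A$ and $B$, as the run chooses.

\begin{lemma}\label{lem:sel}
For $k\ge3$ there is a selector with one twin whose links have different lengths. For $k\ge2$ there is a selector with no twin in which two links have equal length. In both, all links have multiplicity one.
\end{lemma}
\begin{proof}
For the first, take a twin $U$ and the links
\[
(UC)^{k-2},\quad(CA)^{k-3},\quad(CB)^{k-2},\quad UA,\quad CA,\quad UB,\quad UC .
\]
After the first three groups, $u',u'',A,B$ have levels $k-1,k-2,k-3,k-2$ with $C$. At this time $T_{k-1}$ consists of one edge $u'C$, and $T_k$ is empty. The first edge of $UA$ makes $T_{k-2}$ connected, and the second enters $T_{k-1}$. There are two cases.
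\begin{itemize}
\item The second edge is $u'A$. Then $CA$ enters $T_k$. Both edges of $UB$ enter $T_{k-1}$, because $u''$ and $B$ are isolated there. Both edges of the last link enter $T_k$. The components of $T_k$ are $\{C,A,u',u''\}$ and $\{B\}$.
\item The second edge is $u''A$. Then $CA$ enters $T_{k-1}$ and connects $u'$ to $u''$ there. So one edge of $UB$ enters $T_{k-1}$ and the other enters $T_k$. Both edges of the last link enter $T_k$. The components of $T_k$ are $\{C,B,u',u''\}$ and $\{A\}$.
\end{itemize}
For the second selector, take $(AB)^{k-1}$ and $(CA)^{k-2}$, followed by links $CA$ and $CB$ of equal length. Whichever of these two is examined first enters $T_{k-1}$, and the other enters $T_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} in settings (B) and (C)]
It is NP-complete to decide whether the elements of a given family of triples can be two-colored with no triple monochromatic \citep{Lo}. Take a hub for each element, and two hubs $s_0,s_1$. For each triple $\{x,y,z\}$ and each $b\in\{0,1\}$, take a new hub $g$ and two new selectors. Use the first kind in Lemma~\ref{lem:sel} for (B) and the second for (C). After the links of all the selectors, weld the hubs $(C,A,B)$ of these two selectors to $(s_b,z,g)$ and to $(g,x,y)$, respectively.

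The resulting connections in $T_k$ among $s_0$, $s_1$ and the elements are generated as follows: for each triple and each $b$, the hub $s_b$ is joined to one freely chosen member of the triple. Hence $s_0$ and $s_1$ remain disconnected in $T_k$ exactly when no element is chosen for both. This can be arranged if and only if the required coloring exists.

Now add one link $s_0s_1$, and then weld all hubs together. The diagram is full. The union weight of this link is $1$ if the coloring exists and $0$ otherwise. Lemmas~\ref{lem:real} and \ref{lem:amp} with $\delta=1/3$ complete the proof.
\end{proof}

\section{Conclusion}
The two substitutions made by \citet{ZC} turn out to be of different kinds. Standardizing averaged counts is a convenience, since the generalized statistic can be averaged over $\G_{C_0}$ in polynomial time. Replacing the family of all $k$-MSTs is unavoidable, unless $\mathrm{P}=\mathrm{NP}$, for an averaging or union test that is to run in polynomial time on all data. Beyond $k=1$, the one exception in Table~\ref{tab} is the union of 2-MSTs on generic data.

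These are worst-case statements. They do not exclude algorithms for particular sampling models. Nor do they apply to Monte Carlo averaging over random tie-breaking orders, which in general is not uniform on $\G_k$. We do not know whether Theorem~\ref{th:main} holds in the plane, or whether $m(k)$ can be taken to be $2$.

\appendix
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

\emph{Perturbation.} We shall use the following fact. Any chosen values of a data set in $\mathbb{Q}^3$ can be moved, in polynomial time, so that strict inequalities between distances are preserved and no distance between distinct values that involves a moved value is tied. Copies of a value move together.

To see this, scale to integer coordinates, and let the integer $b$ bound the diameter. Unequal distances differ by at least $1/(2b)$, so moves shorter than $1/(8b)$ preserve strict inequalities. Place the chosen values one at a time. Each must avoid at most $K^3$ spheres and planes determined by the values already fixed. Each such surface meets the curve $s\mapsto p+(s,s^2,s^3)/(16b)$, where $p$ is the original position, in at most six points. So one of $6K^3+1$ equally spaced values $s\in(0,1]$ works.

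\emph{Construction.} Put $\eta=1/(100k)$. Replace the link lengths by rationals in $(1,1+\eta)$, keeping their order and ties. Give each twin and each link between two hubs its own site $(100j,0,0)$, $j=1,\dots,r$. We represent hub $i$, for $i=1,2,\dots$, by a connected union of segments $\Gamma_i$. It contains the spine
\[
\{(x,10,20i):0\le x\le100(r+1)\}.
\]
At each site $c$, give the hubs involved different directions $\theta\in\{-e_1,e_1,e_3\}$, using $\pm e_1$ for a link between hubs. For hub $i$, draw a path from $c+2\theta$ to $c+10\theta$, then parallel to $e_3$ up to height $20i$, and then parallel to $e_2$ to the spine. So far, different $\Gamma_i$ are more than $2$ apart.

For a link of length $\lambda$ between two hubs, extend the two paths to the \emph{tips} $c\pm\lambda e_1/2$. For a link of length $\lambda$ between a twin and a hub with direction $\theta$, choose a rational unit vector $\theta'$ within $0.01$ of $\theta$, a different one for each link at the site. Add a path from $c+2\theta$ through $c+2\theta'$ to the tip $c+\lambda\theta'$. Near a twin, different $\Gamma_i$ remain more than $1.3$ apart.

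Place observations at rational points along each $\Gamma_i$, including all corners, branch points and ends. Consecutive points are to be at most $\eta$ apart, and each tip exactly $\eta$ from its neighbor on its segment. Put two observations at the site of each twin. For a link of multiplicity $\mu$, give one of its tips multiplicity $\mu$. The construction has polynomial size. The pairs of observations from different nodes at distance at most $1+\eta$ are exactly the edges of the links, and they have the assigned lengths.

\emph{Verification.} For $j=1,\dots,k$, let $P_j$ be the graph that joins two observations on $\Gamma_i$ when their distance is within $2\eta$ of $10j\eta$. Given an observation $x$ on $\Gamma_i$, the connected set $\Gamma_i$ has a point at distance $10j\eta$ from $x$. Let $z$ be an observation on $\Gamma_i$ within $\eta$ of that point. Then $z$ is adjacent in $P_j$ to every observation within $\eta$ of $x$. Since steps of length at most $\eta$ connect the observations on $\Gamma_i$, the graph $P_j$ is connected.

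All edges of $P_j$ are shorter than all edges of $P_{j+1}$, and those of $P_k$ are shorter than $1$. By induction, each edge of $P_j$ has level at least $j-1$ when examined, and so at least $j$ afterwards. Thus, in every run, each hub is connected in all $k$ forests before any link is examined.

From then on, edges inside hubs are discarded, and the edges of links are treated exactly as in the diagram. Since the diagram is full, all later edges are discarded as well. So the data set is full, and its set of $k$-MSTs is the Cartesian product of the set of outcomes inside the hubs and the set of $k$-MSTs of the diagram. The weights of the link edges therefore agree.

If the links have different lengths, perturb all values. The argument above depends only on strict inequalities between lengths and on ties between copies, so it still applies, and the data are now generic. \qed

\section{Proof of Lemma~\ref{lem:amp}}\label{app:amp}

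Let $X$ be the given data set, with $n$ observations. We may assume that $n$ is large, since bounded $n$ can be handled by enumeration. Implied constants depend only on $k$. Write sample labels as signs $\sigma_i=\pm1$, and put
\[
\Psi_X(\sigma)=\sum_{i<j}W_{ij}\sigma_i\sigma_j .
\]
With the other labels fixed, $W_{ij}=\frac14\sum_{\sigma_i,\sigma_j}\sigma_i\sigma_j\Psi_X(\sigma)$. So it suffices to compute $\Psi_X(\sigma)$ within $O(1/n)$ for any given $\sigma$. We do this by balancing many copies of $X$ against data whose contribution is known.

\emph{The known data.} Apply Lemma~\ref{lem:real} to a single hub. This gives a fixed full generic set $Y$ of $y>100k$ distinct points, whose $k$-MST is unique. Every connected graph with $y$ vertices and $m$ edges has a cut with at least $m/2+(y-1)/4$ edges \citep{Ed}. Hence some labeling $\tau$ has $\Psi_Y(\tau)\le-(y-1)/2\le-(k+1)$.

\emph{The pooled sample.} Put $L=n^{\lceil4/\epsilon\rceil}$ and $L'=n^3L$. Form a row of blocks consisting of $L'+1$ copies of $Y$, then $L$ copies of $X$, and then one copy of $Y$. Place the blocks in balls of a common radius $\rho$, with centers spaced $10\rho$ apart on a line. Perturb as in Appendix~\ref{app:real}, moving all values in settings (A) and (B), and only the copies of $Y$ in setting (C). Continue the row with a translate of this half, perturb again in the same way, and scale to integer coordinates. The data belong to the required setting. The order of the distances within each block, ties included, is unchanged, and the two halves have the same order of distances.

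Edges within blocks are shorter than edges between consecutive blocks, which are shorter than all the others. Since each block is full, a $k$-MST is a free choice of a $k$-MST in each block and of $k$ shortest edges between each two consecutive blocks. So each block retains its own weights.

The weights between two consecutive blocks are explicit. Suppose that $a$ of the edges between them are strictly shorter than the $k$th shortest, and $b$ have the same length as it. The former have weight $1$. The latter have averaging weight $(k-a)/b$ and union weight $1$, and all others have weight $0$. Two consecutive copies of $Y$ are joined by exactly $k$ edges, each of weight $1$.

It follows that
\[
N\asymp L',\qquad w=O(N),\qquad \sum_{i<j}W_{ij}^2\asymp N,\qquad D_i\le3n .
\]
The degrees in the first block are integers whose sum $2k(y-1)+k$ is not divisible by $y$, so the $D_i$ are not all equal.

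\emph{The labels.} For $t=0,\dots,L'$, label the first half as follows. Copies of $X$ receive $\sigma$, blocks $2,\dots,t+1$ receive $\tau$, and all other observations receive $+1$. The second half receives the opposite labels. Then $n_1=n_2$. The edges joining the halves are between-sample edges, so $R_1=R_2$ by symmetry. By \eqref{eq:mom}, $\var R_d>0$, $Z_d=0$ and $\var R_w\asymp N$.

Let $\Psi_t$ be the value of $\Psi$ for the whole labeled data set. Since $R_w=(w+\Psi_t)/4$,
\begin{equation}\label{eq:z}
Z_w=\frac{\Psi_t+w/(N-1)}{4\sqrt{\var R_w}},\qquad \Psi_t=2L\,\Psi_X(\sigma)+c_t,
\end{equation}
where $c_t$ can be computed in polynomial time. The edges meeting copies of $X$ have total weight $O(Ln^2)$. So, for large $n$,
\[
\Psi_0\ge2L'k(y-1)-O(Ln^2)>0,\qquad
\Psi_{L'}\le2L'\{-(k+1)+k\}+O(Ln^2)<0 .
\]
Also $|\Psi_{t+1}-\Psi_t|=O(n)$. Hence $|\Psi_{t_0}|=O(n)$ for some $t_0$. As $N^\epsilon\ge n^4$, \eqref{eq:z} shows that the labeling $t_0$ satisfies (I).

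\emph{The estimate.} Run the assumed algorithm for every $t$, stopping it at its polynomial time bound. It answers (I) at $t_0$. Among the $t$ at which it answers (I), let $t_1$ maximize $c_t$. Then $\Psi_{t_1}\ge\Psi_{t_0}\ge-O(n)$. The labeling $t_1$ cannot satisfy (II), so $\Psi_{t_1}\le O(N^{1-\epsilon})$ by \eqref{eq:z}. Therefore
\[
\Big|\Psi_X(\sigma)+\frac{c_{t_1}}{2L}\Big|
=O\Big(\frac{N^{1-\epsilon}+n}{L}\Big)=O\Big(\frac{n^3}{N^{\epsilon}}+\frac nL\Big)=O(1/n),
\]
and $-c_{t_1}/(2L)$ is the required estimate. \qed

\end{document}
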